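# A short proof of the iteration bounds for a primal-dual semidefinite algorithm with a trigonometric barrier term

Claude

*Autonomous unpublished manuscript*

**Abstract** Kheirfam introduced a primal-dual interior-point algorithm for semidefinite optimization whose kernel function has a cotangent barrier term. From a strictly feasible starting point in the prescribed neighborhood of the central path, it needs $O(n^{3/4}\log\frac n\epsilon)$ iterations with large updates and $O(\sqrt n\log\frac n\epsilon)$ iterations with small updates. We give a short, self-contained proof of both bounds, which covers the original step size and has a smaller constant. One Schur triangularization compares an inner iteration with a scalar gradient step on each eigenvalue. The proof uses no exponential convexity, singular value inequalities, derivatives of matrix functions or inverse functions of the kernel.

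**Keywords** Kernel function · Interior-point algorithm · Semidefinite optimization · Polynomial complexity · Schur triangularization

**AMS Subject Classifications** 90C22 · 90C51

## 1 Introduction

We consider the semidefinite optimization (SDO) problem

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{P}$$

together with its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{D}$$

All the matrices belong to the space $\mathbf S^n$ of real symmetric matrices of order $n$, and $A_1,\dots,A_m$ are linearly independent. We write $C\bullet X=Tr(CX)$ and denote the identity matrix by $E$. The norm $\|\cdot\|$ is the Frobenius norm for matrices and the Euclidean norm for vectors.

A feasible triple $(X,y,S)$ is strictly feasible if $X,S\succ0$. Primal-dual interior-point methods follow the central path, which consists of the strictly feasible triples with $XS=\mu E$, as $\mu$ tends to zero; see [7] for background. Given a strictly feasible triple and $\mu>0$, the Nesterov–Todd scaling [13] is

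$$D=\Big[X^{\frac12}\big(X^{\frac12}SX^{\frac12}\big)^{-\frac12}X^{\frac12}\Big]^{\frac12},\qquad V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD.$$

Thus $V\succ0$, and $V^2$ is similar to $XS/\mu$.

### 1.1 The matrix functions and the algorithm

The kernel function of Kheirfam [11] is

$$\psi(t)=\frac{t^2-1}2+\frac4\pi\cot h(t),\qquad h(t)=\frac{\pi t}{1+t},\qquad t>0.\tag{1}$$

If $V\succ0$ has eigenvalues $v_1,\dots,v_n$, then $\psi(V)$ and $\psi'(V)$ denote the matrices with the same eigenvectors and with eigenvalues $\psi(v_i)$ and $\psi'(v_i)$. The two proximity measures are

$$\Psi(V)=Tr(\psi(V))=\sum_{i=1}^n\psi(v_i),\qquad \delta=\delta(V)=\tfrac12\|\psi'(V)\|.$$

With $\bar A_i=DA_iD/\sqrt\mu$, the scaled search direction solves

$$\bar A_i\bullet D_X=0\ \ (i=1,\dots,m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V).\tag{2}$$

In other words, $D_S$ and $D_X$ are the projections of $-\psi'(V)$ onto the span of the $\bar A_i$ and onto its orthogonal complement in $\mathbf S^n$. So (2) has a unique solution, and

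$$\|D_X-D_S\|^2=\|D_X\|^2+\|D_S\|^2=4\delta^2.\tag{3}$$

A step of size $\alpha$ leads to

$$X_+=\sqrt\mu\,D(V+\alpha D_X)D,\quad y_+=y+\alpha\Delta y,\quad S_+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}.\tag{4}$$

By (2), this step preserves the linear constraints of (P) and (D).

> **Algorithm 1**
>
> **Input:** parameters $0<\epsilon<n$, $0<\theta<1$, $\tau\ge1$, $\kappa\ge128$, and a strictly feasible triple with $\Psi(V)\le\tau$ for $\mu=1$.
>
> **While** $n\mu\ge\epsilon$, perform an outer iteration:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. **While** $\Psi(V)>\tau$, perform an inner iteration: solve (2) and take the step (4) with $\alpha=1/(\kappa\delta^{3/2})$.

Here $V$ and $\delta$ always refer to the current triple and the current $\mu$. The default step size of [11] corresponds to

$$\kappa=6^{3/2}+80(2\pi+\sqrt6)\approx713.$$

The main result of [11] is that the number of inner iterations is $O(n^{3/4}\log\frac n\epsilon)$ when $\theta$ is constant and $\tau=O(n)$, and $O(\sqrt n\log\frac n\epsilon)$ when $\theta=\Theta(1/\sqrt n)$ and $\tau=O(1)$. We prove this for every fixed $\kappa\ge128$.

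Kernel-based methods were developed by Peng, Roos and Terlaky [15] for self-regular functions. Bai, El Ghami and Roos [2] gave a general scheme of analysis for eligible kernel functions, and carried it over to SDO in [8]. A trigonometric barrier term was introduced by El Ghami et al. [9], and later variants appear in [3, 4, 5]. The proof in [11] follows the eligible-kernel scheme, as do the later analyses of trigonometric kernels known to us. Table 1 lists what this scheme requires, including the results that [11] quotes, and what takes its place here.

| Task | Eligible-kernel proof | Present proof |
|---|---|---|
| Estimate the kernel | Four eligibility inequalities, involving three derivatives | Concavity of one function |
| Handle the product $X_+S_+$ | Exponential convexity, lifted to matrices by singular value inequalities | Schur triangularization and a tangent inequality |
| Bound the second-order term | Second derivative of a trace function in a noncommuting direction | Scalar Taylor formula |
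| Choose the step size | A differential inequality and the inverse of $-\psi'/2$ | An explicit eigenvalue bound |
| Bound $\delta$ and the effect of a $\mu$-update | Two extremal problems and the inverse of $\psi$ | Termwise inequalities |

**Table 1** Ingredients of the two proofs

The main simplification is in the second and third rows. We write the two scaled iterates in (4) as $U+H$ and $U-H$. The midpoint $U$ commutes with $V$, so $\Psi(U)$ can be estimated one eigenvalue at a time. Lemma 4 shows that $H$ adds only a quadratic error.

The ingredients of this argument have precedents. Discarding a skew-symmetric part of the scaled product is familiar from analyses of the Nesterov–Todd direction with particular proximity measures [7, 14]. The sum and difference of the scaled directions are used in full-step methods [6, 16]. The triangularization argument is the one behind Fan's comparison of the eigenvalues of a matrix with those of its Hermitian part [10]. The monotonicity of $\psi'(t)/t$ is among the conditions in [2], where it serves to control the $\mu$-update. Our contribution is to combine these ideas into a direct estimate for the damped kernel step. Besides calculus and the spectral theorem, we use only Schur's theorem, which is stated in Section 3.

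Section 2 contains the estimates for $\psi$ and $\Psi$. Section 3 treats one inner iteration, Section 4 counts the iterations, and Section 5 concludes.

## 2 Properties of the proximity function

### 2.1 Estimates for the kernel

Differentiating (1) gives

$$\psi'(t)=t-\frac1{p(t)^2},\qquad\text{where}\quad 0<p(t):=\frac{1+t}2\sin h(t)\le\frac{\pi t}2.\tag{5}$$

The upper bound comes from $\sin x\le x$. Note that $p(0)=0$, $p(1)=1$ and $\psi(1)=\psi'(1)=0$.

**Lemma 1** *On $(0,\infty)$, the function $\psi'(t)/t$ is increasing and $\psi''(t)\ge1$. Moreover, if $0<r\le1$ and $t\ge r$, then*

$$-\frac{\psi'(t)}t\le\frac1{r^3},\qquad\psi''(t)\le\frac3{r^3}.\tag{6}$$

*Proof* We have

$$p'(t)=\frac12\sin h(t)+\frac{\pi\cos h(t)}{2(1+t)},\qquad p''(t)=-\frac{\pi^2\sin h(t)}{2(1+t)^3}<0.$$

A positive concave function on $(0,\infty)$ is nondecreasing, so $p'\ge0$. Concavity, with $p(0)=0$ and $p(1)=1$, also gives $p'(t)\le p(t)/t$ and $p(r)\ge r$. Hence

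$$\frac{\psi'(t)}t=1-\frac1{tp(t)^2},\qquad 1\le\psi''(t)=1+\frac{2p'(t)}{p(t)^3}\le1+\frac2{tp(t)^2}.$$

All the claims follow, because $tp(t)^2$ is increasing and is at least $r^3$ at $t=r$. □

The bound $\psi''\ge1$ has the standard consequence (cf. [1])

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12\psi'(t)^2.\tag{7}$$

The left inequality is Taylor's formula at $1$. For the right one, Taylor's formula at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

### 2.2 Estimates for the proximity measures

The next two lemmas are variants of the usual estimates in [2, 11]. We prove them directly.

**Lemma 2** *If $\Psi(V)\ge1$, then*

$$\delta\ge\sqrt{\Psi(V)/2}>\frac12\qquad\text{and}\qquad V\succeq\frac1{\pi\sqrt\delta}E.$$

*Proof* Summing the right inequality of (7) over the eigenvalues gives $\Psi(V)\le2\delta^2$, which is the first claim. Since $\pi\sqrt\delta>1$, it remains to consider eigenvalues $v<1$. For these, (5) and $|\psi'(v)|\le2\delta$ give

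$$\frac4{\pi^2v^2}\le\frac1{p(v)^2}=v-\psi'(v)\le1+2\delta\le4\delta.\qquad\square$$

An update of $\mu$ divides $V$ by $\sqrt{1-\theta}$. Its effect on $\Psi$ is bounded as follows.

**Lemma 3** *If $\Psi(V)\le\tau$ and $0<\theta<1$, then*

$$\Psi\Big(\frac V{\sqrt{1-\theta}}\Big)\le\frac{3\,(\theta\sqrt n+\sqrt{2\tau})^2}{2(1-\theta)}.$$

*Proof* Put $\beta=1/\sqrt{1-\theta}$, so that $0<\beta-1\le\beta\theta$. We claim that

$$\psi(\beta t)\le\tfrac32\beta^2\big(\theta+\sqrt{2\psi(t)}\big)^2,\qquad t>0.$$

If $\beta t\le1$, then even $\psi(\beta t)\le\psi(t)$, since $\psi$ decreases on $(0,1]$. If $\beta t>1$, then $\psi(\beta t)\le\frac32(\beta t-1)^2$ by (6) with $r=1$, while (7) gives

$$\beta t-1=(\beta-1)+\beta(t-1)\le\beta\big(\theta+\sqrt{2\psi(t)}\big).$$

This proves the claim. Now sum it over the eigenvalues of $V$ and apply the triangle inequality in $\mathbf R^n$. □

## 3 Analysis of the algorithm

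### 3.1 Comparison with the midpoint

Schur's theorem [12, Section 2.3] states that if a real square matrix $M$ has only real eigenvalues, then $Q^TMQ$ is upper triangular for some real orthogonal matrix $Q$. In particular, the eigenvalues of $M$ are the numbers $q_i^TMq_i$, where $q_1,\dots,q_n$ are the columns of $Q$.

**Lemma 4** *Let $0<r\le1$, and let $U,H\in\mathbf S^n$ satisfy $U\pm H\succeq rE$. Then $(U+H)(U-H)$ has eigenvalues $w_1^2,\dots,w_n^2$ with $w_i\ge r$, and*

$$\sum_{i=1}^n\psi(w_i)\le\Psi(U)+\frac{\|H\|^2}{2r^3}.$$

*Proof* The matrix $M=(U+H)(U-H)$ is similar to

$$(U+H)^{\frac12}(U-H)(U+H)^{\frac12}\succeq r(U+H)\succeq r^2E,$$

which proves the first claim. By Schur's theorem there is an orthonormal basis $q_1,\dots,q_n$ with $q_i^TMq_i=w_i^2$. We have $M=U^2-H^2+(HU-UH)$, and the last term is skew-symmetric. Therefore

$$q_i^TU^2q_i-w_i^2=\|Hq_i\|^2.\tag{8}$$

For all $t,w>0$ we have the tangent inequality

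$$\psi(t)\ge\psi(w)+\frac{\psi'(w)}{2w}(t^2-w^2).$$

Indeed, the difference of the two sides vanishes at $t=w$, and its derivative $t\big(\psi'(t)/t-\psi'(w)/w\big)$ has the sign of $t-w$ by Lemma 1. Applying this inequality to each eigenvalue of $U\succeq rE$ gives

$$\psi(U)\succeq\psi(w_i)E+\frac{\psi'(w_i)}{2w_i}(U^2-w_i^2E).$$

Evaluate both quadratic forms at $q_i$. By (8) and (6),

$$q_i^T\psi(U)q_i\ge\psi(w_i)+\frac{\psi'(w_i)}{2w_i}\|Hq_i\|^2\ge\psi(w_i)-\frac{\|Hq_i\|^2}{2r^3}.$$

Summing over $i$ finishes the proof. □

### 3.2 Decrease of $\Psi(V)$ during an inner iteration

Let $V_+$ denote the scaled matrix of the new iterate (4), for the same value of $\mu$.

**Theorem 5** *Let $(X,y,S)$ be strictly feasible with $\Psi(V)\ge1$, and let $0<\alpha\le1/(128\,\delta^{3/2})$. Then $(X_+,y_+,S_+)$ is strictly feasible and*

$$\Psi(V_+)\le\Psi(V)-\alpha\delta^2.$$

*Proof* Put $r=1/(4\sqrt\delta)$. The assumption on $\alpha$ then reads $\alpha\le r^3/2$, and Lemma 2 gives $r<1$ and $V\succeq\frac4\pi rE$. Define

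$$U=V-\frac\alpha2\psi'(V),\qquad H=\frac\alpha2(D_X-D_S).$$

By (2) and (3),

$$U+H=V+\alpha D_X,\qquad U-H=V+\alpha D_S,\qquad\|H\|=\alpha\delta.$$

Also by (3), both $\alpha D_X$ and $\alpha D_S$ have norm at most $2\alpha\delta\le r^3\delta=r/16$. Since $\frac4\pi-\frac1{16}>1$, it follows that $U\pm H\succeq rE$.

Hence (4) shows that $X_+,S_+\succ0$. It also shows that $X_+S_+/\mu$, and thus $V_+^2$, is similar to $(U+H)(U-H)$. Lemma 4 now gives

$$\Psi(V_+)\le\Psi(U)+\frac{\alpha^2\delta^2}{2r^3}.\tag{9}$$

The eigenvalues of $U$ are $u_i=v_i-\frac\alpha2\psi'(v_i)$, and $u_i,v_i\ge r$. By Taylor's formula and (6),

$$\psi(u_i)\le\psi(v_i)-\frac\alpha2\psi'(v_i)^2+\frac{3\alpha^2}{8r^3}\psi'(v_i)^2.$$

Sum over $i$, using $\sum_i\psi'(v_i)^2=4\delta^2$, and substitute into (9). Since $\alpha\le r^3/2$, we obtain

$$\Psi(V_+)\le\Psi(V)-2\alpha\delta^2+\frac{2\alpha^2\delta^2}{r^3}\le\Psi(V)-\alpha\delta^2.\qquad\square$$

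## 4 Iteration bound

### 4.1 The total number of inner iterations

What remains is the usual counting argument (cf. [15]).

**Theorem 6** *Let $0<\epsilon<n$, $0<\theta<1$, $\tau\ge1$ and $\kappa\ge128$. Suppose that the starting triple is strictly feasible and satisfies $\Psi(V)\le\tau$ for $\mu=1$. Then Algorithm 1 stops after at most*

$$\frac{5\kappa}2\cdot\frac{(\theta\sqrt n+\sqrt{2\tau})^{3/2}}{(1-\theta)^{3/4}}\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil\tag{10}$$

*inner iterations. Its output is strictly feasible and satisfies $X\bullet S<\big(1+\sqrt{2\tau/n}\big)^2\epsilon$.*

*Proof* Consider an outer iteration that starts with $\Psi(V)\le\tau$. Let $\Psi_0$ be the value of $\Psi(V)$ just after the update of $\mu$, and let $\Psi_k$ be its value after $k$ inner iterations. As long as $\Psi_k>\tau$, Theorem 5 applies. The next iterate is therefore strictly feasible, and with Lemma 2 we get

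$$\Psi_k-\Psi_{k+1}\ge\frac{\sqrt\delta}\kappa\ge\frac{(\Psi_k/2)^{1/4}}\kappa\ge\frac4{5\kappa}\Psi_k^{1/4}.$$

By the concavity of $s\mapsto s^{3/4}$,

$$\Psi_k^{3/4}-\Psi_{k+1}^{3/4}\ge\frac34\Psi_k^{-1/4}(\Psi_k-\Psi_{k+1})\ge\frac3{5\kappa}.$$

Since $\Psi\ge0$, the condition $\Psi(V)\le\tau$ is restored after $K$ inner iterations, where by Lemma 3

$$K\le\frac{5\kappa}3\Psi_0^{3/4}\le\frac{5\kappa}2\cdot\frac{(\theta\sqrt n+\sqrt{2\tau})^{3/2}}{(1-\theta)^{3/4}}.$$

After $N\ge1$ outer iterations we have $n\mu=n(1-\theta)^N<ne^{-N\theta}$. So there are at most $\lceil\frac1\theta\log\frac n\epsilon\rceil$ outer iterations, and (10) follows.

At termination, (7) gives $\|V-E\|\le\sqrt{2\tau}$. Hence $X\bullet S=\mu\|V\|^2\le\mu(\sqrt n+\sqrt{2\tau})^2$, where $\mu<\epsilon/n$. □

The same proof applies to any line search that keeps strict feasibility and reduces $\Psi$ at least as much as the stated step does.

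In the asymptotic bounds below, $\kappa$ is fixed. As usual, $\theta$ and $\epsilon/n$ are bounded away from $1$.

### 4.2 Large-update methods

For $\theta=\Theta(1)$ and $\tau=O(n)$ we have $\theta\sqrt n+\sqrt{2\tau}=O(\sqrt n)$. The bound (10) is then

$$O\Big(n^{3/4}\log\frac n\epsilon\Big).$$

### 4.3 Small-update methods

For $\theta=\Theta(1/\sqrt n)$ and $\tau=O(1)$ we have $\theta\sqrt n+\sqrt{2\tau}=O(1)$. The bound (10) is then

$$O\Big(\sqrt n\log\frac n\epsilon\Big).$$

Apart from the rounding of the number of outer iterations, the explicit bound in [11, Section 4.3] is (10) with $\kappa=6^{3/2}+80(2\pi+\sqrt6)$ and with the larger factor $4\sqrt6/3\approx3.27$ in place of $5/2$.

## 5 Conclusion

Both iteration bounds of [11] follow from the single estimate (10), for the same algorithm and under the same assumptions. The estimate also permits steps more than five times as long as the original default step. Trigonometry enters only through (5) and the concavity of $p$, and the noncommutativity of the directions is handled entirely by Lemma 4. The proof of that lemma uses only the monotonicity of $\psi'(t)/t$ and a lower bound for this quotient, so it may also shorten the analysis of other kernel functions.
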